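# The Limits of Universal Compute-and-Forward: A Rate Region That No Consistent Scheme Can Enlarge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compute-and-forward, $L$ transmitters that know neither the Gaussian channel nor the receiver's demand enable the receiver to decode finite-field linear combinations of their messages. This paper gives a closed-form computation rate region for any number of transmitters and receive antennas, any powers, and positive rates. A demand belongs to the region when it annihilates the smallest maximizer of a supermodular function on rational subspaces. The region is achievable and contains the successive computation region of Nazer, Cadambe, Ntranos, and Caire.

The main result is a converse that assumes no structure in the codebooks. It applies when each transmitter fixes its own finite-field label and the scheme is *consistent*, meaning that adding a transmitter that is neither heard nor demanded withdraws no guarantee. No such scheme achieves a strictly larger region. Moreover, any such scheme that attains the successive computation region is confined to our region for all demands of rank at least $L-1$. These results concern schemes that serve all channels at once, not the capacity of a single known channel.

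## I. Introduction

Consider several transmitters that share a Gaussian channel, and a receiver that wants linear combinations of their messages. The compute-and-forward strategy of Nazer and Gastpar [2] serves this receiver universally: one set of nested lattice codebooks works for every channel and coefficient vector that pass a rate test.

Nazer, Cadambe, Ntranos, and Caire [1] built this universality into a problem statement with unequal powers and several combinations. They describe a scheme by a *computation rate region*, which assigns a set of rate tuples to each channel matrix and integer demand. They proved achievability results but no converse. This paper asks how far such a region can be enlarged.

No scheme is best on every channel, since codes that are good for computation are poor for multiple access on some channels. The natural goal is therefore a region that cannot grow anywhere without shrinking somewhere else. We identify such a region and prove that it is maximal among consistent schemes, at every signal-to-noise ratio. Among consistent schemes that attain the basic compute-and-forward rates, it also has the largest multiple-access region.

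The obstacle to a converse is that a finite-field combination of messages need not have any relation to the real combination of codewords. We overcome this using the unequal powers allowed in [1]. We add one strong transmitter and examine a channel on which the compute-and-forward rate leaves no slack. This forces each decodable finite-field combination of the original users to reveal the corresponding real combination, in the sense of mutual information. The equivocation of the code can then be bounded on every channel.

### A. Related Work

Ordentlich, Erez, and Nazer [3] showed that the $L$ best computation rates sum to within $\frac L2\log L$ bits of the sum capacity. Joint decoding of users that share a linear code was studied by Ordentlich and Erez [4]. Lim *et al.* [6] and Pastore *et al.* [7] developed simultaneous decoding of several combinations, including for Gaussian channels, using the encoder of Padakandla and Pradhan [5].

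Our achievability theorem belongs to this line and uses that encoder. We do not claim that its rates exceed those of [6], [7]. Its purpose is to provide a closed form that a converse can match.

The two closest converses are for two users. Sen, Lim, and Kim [8] determined optimal rates within an ensemble of random linear codes. Zhu, Lim, and Gastpar [9] showed that codes which compute a sum of *codewords* above the sum capacity cannot provide multiple access over a matched channel. Our Lemma 8 is a quantitative version of that conflict for all channels, any number of users, and finite-field demands. Transmitters that know the channel can do much better than universal lattice codes [10].

Three further ideas are borrowed. The subspace optimization is a weighted form of the canonical filtration of Stuhler [11] and Grayson [12]. Sorting tuples of lattice points by their rational span goes back to Rogers [13]. Deducing a code's behavior on one channel from its optimality on another is familiar from point-to-point coding [14].

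### B. Paper Organization

Section II states the problem and Section III the results. Section IV develops the tools on rational subspaces. Sections V and VI prove achievability and the converse.

## II. Problem Statement

### A. Notation

Logarithms are base 2. Entropy and mutual information are written $\mathsf H$ and $\mathsf I$, and $\preceq$ is the positive semidefinite order. A subspace of $\mathbb R^L$ is *rational* if it is spanned by integer vectors. All subspaces named $U,V,W$ are rational.

### B. Channel Model

Transmitter $\ell$ sends $x_\ell\in\mathbb R^n$ with $\mathbb E\|x_\ell\|^2\le nP_\ell$. The receiver observes
$$Y=HX+Z,$$
where $X$ has rows $x_\ell^{\mathsf T}$ and $Z$ is i.i.d. $\mathcal N(0,1)$. The matrix $H$ may have any number of rows and is known only to the receiver. All powers $P_\ell$ and rates $R_\ell$ are positive. Put $P=\operatorname{diag}(P_\ell)$ and
$$J=H^{\mathsf T}H,\qquad M_J=P^{-1}+J,\qquad \sigma_\ell^2=P_\ell2^{-2R_\ell},\qquad \rho_\ell=-\log\sigma_\ell .$$
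As in [1], $\sigma_\ell^2$ is the *noise tolerance* of user $\ell$, and $a^{\mathsf T}M_J^{-1}a$ is the *effective noise variance* of $a\in\mathbb Z^L$.

Since $H^{\mathsf T}Y$ is a sufficient statistic, the channel is equivalent to $Y_J=J^{1/2}X+Z$. Likewise, $Y_{J+J'}$ is equivalent to the pair $(Y_J,Y_{J'})$ with independent noises.

### C. High-Level Overview

Informally, a lattice decoder may confuse $X$ with $X+E$, where row $\ell$ of $E$ lies in the fine lattice of user $\ell$. Sort these errors by their column space $V$. The number of plausible errors of type $V$ is about $2^{nf(V)}$, where $f(V)$ accounts for the density of the lattices and the volume that the channel leaves unresolved. The subspace with the largest $f$ dominates, and the receiver can decode the combinations that vanish on it.

### D. Formal Problem Statement

**Definition 1 (Code).** A code has independent uniform messages $w_1,\dots,w_L$, codewords $x_\ell(w_\ell)$ that meet the power constraints, and injective *labels* $\tilde w_\ell(w_\ell)\in\mathbb Z_p^k$, with $p$ prime. The linear combination with coefficient vector $a\in\mathbb Z^L$ is
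$$u_a=\sum_\ell a_\ell\tilde w_\ell \bmod p .$$
A *demand* is an integer matrix $A$ with $L$ columns. It asks for $u_a$ for each row $a$. ◊

**Remark 1.** The *signal-level codes* of [1] are the special case in which a label consists of "don't care" entries, then the message, then zeros. We require the encoder to fix the "don't care" entries, as the construction in [1] does, whereas [1, Definition 3] accepts any values for them. Our converse uses this requirement. ◊

**Definition 2 (Scheme).** A *scheme* $\mathcal R$ specifies a set $\mathcal R(H,A)$ of rate tuples for every $L$, $P$, $H$, and $A$. It is *achievable* if, for every $L$, $P$, and rate tuple $R$, there is one sequence of codes with rates tending to $R$ that has the following property. Whenever $R\in\mathcal R(H,A)$, the demand $A$ can be decoded over $H$ with vanishing error probability. ◊

**Definition 3 (Consistency).** A scheme is *consistent* if $R\in\mathcal R(H,A)$ implies
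$$(R_0,R)\in\mathcal R([0\;\,H],[0\;\,A])$$
for an additional user with any power $P_0$ and any rate $R_0$. ◊

**Definition 4 (Benchmarks).** A scheme *attains the basic rates* if, for every single-antenna channel and every $a$, it has $R\in\mathcal R(H,a^{\mathsf T})$ whenever
$$a^{\mathsf T}M_J^{-1}a\le\sigma_\ell^2\quad\text{for all $\ell$ with }a_\ell\ne0. \tag{1}$$

The *successive computation region* $\mathcal R_{\rm succ}(H,A)$ of [1, Theorem 2] consists of the $R$ for which the following holds. There are integer vectors $a_1,\dots,a_L$ whose span contains the rows of $A$, and vectors $a'_m\in a_m+\operatorname{span}_{\mathbb R}(a_1,\dots,a_{m-1})$, such that $s_m^2\le\sigma_\ell^2$ whenever $a'_{m,\ell}\neq0$. Here
$$s_m^2=\min\{v^{\mathsf T}M_J^{-1}v:\ v\in a_m+\operatorname{span}_{\mathbb R}(a_1,\dots,a_{m-1})\}.\qquad ◊$$

Condition (1) is the rate of [2] with unequal powers. The scheme $\mathcal R_{\rm succ}$ is consistent and attains the basic rates.

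## III. Main Results

### A. Joint Computation

Let $V$ have dimension $d$, and let the columns of $B$ be a basis of $V\cap\mathbb Z^L$. An *information set* of $V$ is a set of $d$ coordinates onto which $V$ projects bijectively. Define
$$\rho(V)=\min_{\text{information sets }S}\ \sum_{\ell\in S}\rho_\ell,\qquad \Delta_J(V)=\det(B^{\mathsf T}M_JB)^{1/2},$$
$$f_J(V)=\rho(V)-\log\Delta_J(V),\qquad F(J)=\max_Vf_J(V),$$
with $f_J(\{0\})=0$. Lemma 2 shows that one maximizer $V^*(J)$ is contained in all the others. The *joint computation region* is
$$\boxed{\ \mathcal R^*(H,A)=\{R:\ V^*(H^{\mathsf T}H)\subseteq\ker A\}.\ }$$

**Theorem 1.** The scheme $\mathcal R^*$ is consistent, contains $\mathcal R_{\rm succ}$, and is achievable with signal-level codes. The decoders also recover $AX$. The error probability vanishes uniformly over all demands in the region and all channels of bounded norm. □

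The codes do not depend on $(H,A)$, so for several receivers the intersection of their regions is achievable.

### B. Converse

**Theorem 2.** Let $\mathcal R$ be a consistent, achievable scheme that attains the basic rates. Then $R\in\mathcal R(H,A)$ implies $R\in\mathcal R^*(H,A)$ in each of the following cases.

- **(a)** $A$ has rank $L$.
- **(b)** $A$ has rank $L-1$, and either $\mathcal R$ contains $\mathcal R_{\rm succ}$ or all the tolerances $\sigma_\ell^2$ are equal.
- **(c)** $A$ is arbitrary, and $\mathcal R(H',I)\supseteq\mathcal R^*(H',I)$ for every $H'$. □

Part (a) identifies the best multiple-access region that is compatible with compute-and-forward. Part (c) says that a scheme reaching it can do no better than $\mathcal R^*$ for any other demand. For two users, (a) and (b) already cover every nonzero demand.

**Corollary 1 (Maximality).** A consistent, achievable scheme that contains $\mathcal R^*$ is equal to $\mathcal R^*$. □

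This is immediate from Theorem 1 and part (c).

**Remark 2.** The proof adds only one transmitter. If the decoders must also recover $AX$, as those of [1] do, then none is needed. In that case Theorem 2 holds for fixed $L$ and $P$ without consistency. ◊

**Example 1.** Take two users with a common power $P$, a common rate $R$, and $H=A=[1\;\,1]$. Then
$$f(\ker A)=R-\tfrac12,\qquad f(\mathbb R^2)=2R-\tfrac12\log(1+2P),$$
and every other line has $f\le R-\frac12\log(1+P)$. By Theorems 1 and 2(b), the best rate among consistent schemes that attain the basic rates is exactly
$$\max\left\{\tfrac12\log\left(\tfrac12+P\right),\ \tfrac14\log(1+2P)\right\}.$$
A code tailored to this channel can do better near $P=3/2$, by time-sharing with power control. A consistent scheme that includes this gain must lose the basic rates elsewhere. ◊

### C. Equivocation and Sum Capacity

The next two results are proved in Appendix B.

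**Corollary 2.** For the codes of Theorem 1 and every channel $H$,
$$\tfrac1n\mathsf H(w_1,\dots,w_L\mid Y)\to F(H^{\mathsf T}H).\qquad\square$$

**Corollary 3.** Let all powers equal $P$. Let $r_m$ be the largest common rate at which $\mathcal R^*$ allows some demand of rank $m$, or zero if there is none. For every $H$,
$$r_1+\dots+r_L=\tfrac12\log\det(I+PH^{\mathsf T}H).\qquad\square$$

Thus joint decoding removes the $\frac L2\log L$ gap of [3] entirely.

### D. Case Study: Compound Multiple Access

The region $\mathcal R^*(H,I)$ requires $f_J(V)\le0$ for all $V$. Coordinate subspaces give the classical multiple-access constraints. For two users the remaining constraint is
$$\min_\ell\left(R_\ell-\tfrac12\log P_\ell\right)\le\tfrac12\log\min_{b\in\mathbb Z^2,\ b_1b_2\neq0}b^{\mathsf T}M_Jb .$$

The compound channel studied in [1] has powers $(4,3)$ and gains $[3.3\;\,2.1]$ and $[2.4\;\,4.2]$. The constraint removes from its capacity region only the pairs with $R_1>1.3799$ and $R_2>1.1724$. Both corner points, $(1.0109,1.9154)$ and $(2.2937,0.6327)$, survive. Time-sharing therefore gives the whole capacity region, which successive computation misses.

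## IV. Rational Subspaces

Number the users so that $\rho_1\le\dots\le\rho_L$, and let
$$d_\ell(V)=\dim\big(V\cap\operatorname{span}(e_\ell,\dots,e_L)\big),\qquad d_{L+1}(V)=0.$$
The greedy algorithm finds a minimum-weight information set. It selects $\ell$ exactly when $d_\ell>d_{\ell+1}$, so
$$\rho(V)=\sum_\ell\rho_\ell(d_\ell-d_{\ell+1})=\rho_1\dim V+\sum_{\ell\ge2}(\rho_\ell-\rho_{\ell-1})\,d_\ell(V). \tag{2}$$

Let $\mathcal V=\{V:f_0(V)\ge0\}$. Its members have bounded $\det(B^{\mathsf T}B)$, hence bounded integer Plücker coordinates, so $\mathcal V$ is finite. Since $f_J\le f_0$, it contains every maximizer for every channel.

Every lattice of integer vectors has an *echelon basis*, in which the positions of the last nonzero entries strictly increase. We also use the following classical facts.

**Lemma 1.** Write $M=M_J$ and $\Delta=\Delta_J$.

1. $\Delta(U\cap V)\,\Delta(U+V)\le\Delta(U)\,\Delta(V)$.
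2. Let the $m$ rows of $A$ be a basis of $W^\perp\cap\mathbb Z^L$, and put $K=AM^{-1}A^{\mathsf T}$. Then $A\mathbb Z^L=\mathbb Z^m$ and $\det M\det K=\Delta(W)^2$. For $V\supseteq W$, the lattice $AV\cap\mathbb Z^m$ has covolume $\Delta(V)/\Delta(W)$ under the form $K^{-1}$. □

The first is Stuhler's inequality [11], [12]. For the second, extend a basis of $W\cap\mathbb Z^L$ to a basis of $\mathbb Z^L$. Then $K^{-1}$ is the Schur complement that describes the quotient norm.

**Lemma 2.** The function $f=f_J$ has a smallest maximizer $V^*$. If $f(V)\le f(W)$ for all $V\supseteq W$, then $V^*\subseteq W$. □

*Proof.* Dimension is modular and each $d_\ell$ is supermodular. Hence (2) and Lemma 1 give
$$f(U)+f(V)\le f(U\cap V)+f(U+V).$$
The maximizers are therefore closed under intersection. Under the stated condition,
$$f(V^*\cap W)\ge f(V^*)+f(W)-f(V^*+W)\ge f(V^*),$$
so $V^*\cap W=V^*$. ∎

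**Lemma 3.** For every $J$ there is a $J'\succeq J$ with $F(J')=0$ and
$$\tfrac12\log\frac{\det M_{J'}}{\det M_J}=F(J).\qquad\square$$

*Proof.* Suppose $V=V^*(J)$ has dimension $d>0$. Multiply the form $M_J$ by $\theta\ge1$ on $V$, leaving it unchanged on the $M_J$-orthogonal complement. This lowers $f(U)$ by $\frac12\dim U\log\theta$ for $U\subseteq V$, and by $\frac d2\log\theta$ for $U\supseteq V$. By Lemma 2, the smallest maximizer stays inside $V$.

Increase $\theta$ until $V$ first ties with a proper subspace. This happens no later than when $f(V)$ reaches zero. At that point $F$ has fallen by $\frac d2\log\theta$, which is also the increase in $\frac12\log\det M$, and the smallest maximizer has lower dimension. Repeat until it is $\{0\}$. ∎

**Lemma 4.** The scheme $\mathcal R^*$ is consistent and contains $\mathcal R_{\rm succ}$. □

See Appendix A for a proof.

## V. Joint Computation Achievability: Proof of Theorem 1

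Fix $0<\epsilon<\min_\ell R_\ell$ and $c>0$. We construct codes with rates tending to $R_\ell-\epsilon$ that serve every $(H,A)$ with $\|H\|\le c$ and $R\in\mathcal R^*(H,A)$. Letting $\epsilon\to0$ and $c\to\infty$ slowly, and applying Lemma 4, then gives the theorem. We may assume $H$ is $L\times L$.

**Encoding.** Let $\delta=1/n$, choose a prime $p\in[n^{2L},2n^{2L}]$, and set
$$\mathcal B_\ell=\{z\in\mathbb Z^n:\|\delta z\|^2\le nP_\ell\}.$$
By comparison with unit cubes, $|\mathcal B_\ell|$ is within a constant factor of the volume of the corresponding ball. Let $k_{C,\ell}$ be the least integer with
$$N_\ell:=p^{k_{C,\ell}-n}|\mathcal B_\ell|\ge n,$$
and let $k_{F,\ell}=k_{C,\ell}+\lfloor n(R_\ell-\epsilon)/\log p\rfloor$. Then $N_\ell<np$ and
$$\frac{k_{F,\ell}-n}{n}\log p=\log\frac{\delta}{\sqrt{2\pi e}}+\rho_\ell-\epsilon+o(1). \tag{3}$$
In particular, $k_F=\max_\ell k_{F,\ell}<n$ for large $n$.

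Draw $G\in\mathbb Z_p^{k_F\times n}$ and a dither matrix $D\in\mathbb Z_p^{L\times n}$ independently and uniformly. With probability tending to one, $G$ has full rank.

Given $w_\ell\in\mathbb Z_p^{k_{F,\ell}-k_{C,\ell}}$, encoder $\ell$ finds the first $r_\ell\in\mathbb Z_p^{k_{C,\ell}}$ for which
$$(r_\ell,w_\ell,0)\,G+D_\ell\equiv z^{\mathsf T}\pmod p\qquad\text{for some }z\in\mathcal B_\ell,$$
and sends $\delta z$. Its label is $(r_\ell,w_\ell,0)$ with the first $\min_jk_{C,j}$ entries deleted, which has signal-level form. If the search fails, it sends zero and uses $r_\ell=0$. The candidates are uniform and pairwise independent, so Chebyshev's inequality bounds the failure probability by $1/N_\ell$.

Let $\mathbb P_0$ be the law under which the $x_\ell$ are uniform on $\delta\mathcal B_\ell$, independent of each other and of $G$. A union bound over $(r_1,\dots,r_L)$ shows that every event $\mathcal E$ determined by $(G,X,Z)$ satisfies
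$$\mathbb P(\mathcal E,\text{ all searches succeed})\le(np)^L\,\mathbb P_0(\mathcal E). \tag{4}$$

**Decoding.** Let $W=V^*(J)$ and $M=M_J$. If $W=\mathbb R^L$, there is nothing to decode. Otherwise let the $m$ rows of $\tilde A$ be a basis of $W^\perp\cap\mathbb Z^L$, fixed once for each $W\in\mathcal V$. Put $K=\tilde AM^{-1}\tilde A^{\mathsf T}$ and
$$\mathcal T=\{N\in\mathbb R^{m\times n}:NN^{\mathsf T}\preceq n2^\epsilon K\}.$$

Let $\Gamma$ be the group of integer matrices congruent modulo $p$ to some $\tilde A\Xi G$, where row $\ell$ of $\Xi$ vanishes beyond position $k_{F,\ell}$. The decoder looks for a unique $S\in\delta(\tilde AD+\Gamma)$ with
$$S-\tilde AM^{-1}H^{\mathsf T}Y\in\mathcal T .$$

Suppose it finds $S=\tilde AX$ and $G$ has full rank. Removing the dither and inverting $G$ gives the corresponding combinations of labels. Every row of $A$ is an integer combination of the rows of $\tilde A$, so both the demand and $AX$ are recovered.

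**The true point.** Its residual is
$$N=\tilde AM^{-1}(P^{-1}X-H^{\mathsf T}Z).$$
This lies in $\mathcal T$ whenever the Gram matrix of the $2L$ rows of $P^{-1/2}X$ and $Z$ is at most $n2^\epsilon I$.

That condition fails with exponentially small $\mathbb P_0$-probability. Indeed, spreading $x_\ell$ uniformly over its $\delta$-cube moves it by $o(1)$ and gives a density bounded by a constant times the uniform density on a ball. So its normalized inner products with the other rows concentrate exponentially at zero. The entries involving only $Z$ concentrate as well.

**False points.** Condition on $(X,Z)$ with $N\in\mathcal T$. An error requires a nonzero $E\in\Gamma$ with $N+\delta E\in\mathcal T$. Such an $E$ has entries of size $O(n^{3/2})$, so its column space $U\subseteq\mathbb R^m$ has only polynomially many possibilities. Fix $U$, of dimension $d\ge1$, and let $V=\tilde A^{-1}U\supseteq W$.

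We first bound the probability that a given $E$ lies in $\Gamma$. All minors of $[E\;\,\tilde A]$ are $O(n^{3L/2})$, hence smaller than $p$. Any set of its columns therefore has the same rank modulo $p$ as over $\mathbb R$.

Suppose $G$ has full rank and $E\equiv\Theta G$ with $\Theta=\tilde A\Xi$. Then $\Theta$ has the same column space as $E$ modulo $p$. With $\mathcal C_j=\operatorname{span}\{e_\ell:k_{F,\ell}\ge j\}$, its $j$th column is confined to a space of dimension
$$\dim(U\cap\tilde A\mathcal C_j)=\dim(V\cap\mathcal C_j)-\dim(W\cap\mathcal C_j).$$
By the greedy formula (2), these dimensions sum to $\kappa(V)-\kappa(W)$, where $\kappa$ is defined like $\rho$ with the weights $k_{F,\ell}$. Each $\Theta$ of rank $d$ satisfies $\Theta G\equiv E$ with probability at most $p^{-dn}$. By (3),
$$\mathbb P_0(E\in\Gamma,\ G\text{ full rank})\le\left[\Big(\frac{\delta}{\sqrt{2\pi e}}\Big)^d2^{\rho(V)-\rho(W)-d\epsilon+o(1)}\right]^n. \tag{5}$$

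Next we count the possible $E$. Write $E=CT$, where the columns of $C$ form an echelon basis of $U\cap\mathbb Z^m$ and $T\in\mathbb Z^{d\times n}$. Let $\beta_1,\dots,\beta_d$ be the Gram–Schmidt lengths of this basis under $K^{-1}$. Its Euclidean Gram–Schmidt lengths are at least one and $K\preceq\tilde AP\tilde A^{\mathsf T}$, so the $\beta_i$ are uniformly bounded below. Lemma 1 gives $\prod_i\beta_i=\Delta(V)/\Delta(W)$.

Put $Q=C^{\mathsf T}K^{-1}C$ and apply $Q^{-1}C^{\mathsf T}K^{-1}$ to $N+\delta E\in\mathcal T$. For a real matrix $T_0$ determined by $N$, this gives
$$2^{-\epsilon}\delta^2\operatorname{tr}\big[(T-T_0)^{\mathsf T}Q(T-T_0)\big]\le nd .$$
Call the left side $q(T)$. The number of solutions is at most $e^{nd/2}\sum_Te^{-q(T)/2}$. Sum one Gram–Schmidt coordinate at a time, using
$$\sum_{z\in\mathbb Z}e^{-\phi^2(z-t)^2/2}\le1+\sqrt{2\pi}/\phi .$$
The number of solutions is then at most
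$$e^{nd/2}\prod_{i=1}^d\Big(1+\frac{\sqrt{2\pi2^\epsilon}}{\delta\beta_i}\Big)^n. \tag{6}$$

Since $\delta\to0$ and the $1/\beta_i$ are bounded, the product of (5) and (6) is at most
$$\big[2^{f(V)-f(W)-d\epsilon/2}+o(1)\big]^n\le\big[2^{-\epsilon/2}+o(1)\big]^n,$$
uniformly in $H$ and $U$. After summing over $U$ and applying (4), the error probability is exponentially small, apart from search failure and rank deficiency. Those two events do not depend on $H$.

**One code for all channels.** For each $W\in\mathcal V$, take a $1/n$-net within the set of channels having $\|H\|\le c$ and $V^*=W$. The nets have polynomial size, so one choice of $(G,D)$ has vanishing error at all net points. Replacing a channel by a nearby net point changes the output law by $O(n^{-1/2})$ in total variation. The decoder for that net point therefore works for the original channel. ∎

## VI. Converse: Proof of Theorem 2

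We begin with two facts that hold for any number of users. Write $w$ for the tuple of messages.

**Lemma 5.** For every code and all $0\preceq J'\preceq J$,
$$0\le\mathsf H(w|Y_{J'})-\mathsf H(w|Y_J)\le\frac n2\log\frac{\det M_J}{\det M_{J'}}.\qquad\square$$

*Proof.* With $J''=J-J'$, the difference is $\mathsf I(w;Y_{J''}|Y_{J'})$. Center the inputs. By independence, their time-averaged covariance is at most $P$. The estimate $M_{J'}^{-1}J'^{1/2}Y_{J'}$ of $X$ therefore has average error covariance at most $M_{J'}^{-1}$. The Gaussian maximum-entropy bound now gives $\frac n2\log\det(I+J''M_{J'}^{-1})$. ∎

**Lemma 6.** Codes that attain the basic rates can decode $u_a$ whenever (1) holds, for any number of receive antennas. □

*Proof.* Let $b=HM_J^{-1}a$ be the MMSE equalizer. Then $b^{\mathsf T}Y/\|b\|$ is the output of a single-antenna channel on which $a$ has the same effective noise variance. If $b=0$, use the zero channel. ∎

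### A. Adding a Strong Transmitter

Fix $R\in\mathcal R(H,A)$. Let $\mathcal A$ be the finite set consisting of the rows of $A$ and an echelon basis of $V^\perp\cap\mathbb Z^L$ for each $V\in\mathcal V$. Choose $\epsilon>0$ small enough that
$$(P_\ell^{-1}+\epsilon)^{-1}\ge\sigma_\ell^2\quad\text{for all }\ell, \tag{7}$$
which is possible because the rates are positive. Add a user $0$ with
$$P_0>\frac4\epsilon\max_{a\in\mathcal A}\|a\|^2,\qquad \sigma_0^2=\min\{\sigma_1^2,\dots,\sigma_L^2,P_0/4\},\qquad R_0=\tfrac12\log\frac{P_0}{\sigma_0^2}.$$

Take the sequence of codes that $\mathcal R$ provides for these $L+1$ users. By consistency, its original $L$ users retain all their guarantees. From now on $w$, $X$, and $Y_J$ refer to the original users.

By Lemma 5, the functions $J\mapsto\frac1n\mathsf H(w|Y_J)$ are equicontinuous. Pass to a subsequence along which they converge pointwise to a function $\Phi$. Then $\Phi(0)=\sum_\ell R_\ell$, and $\Phi$ inherits the bounds of Lemma 5.

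The next lemma is the key step. It says that once $u_a$ is decodable, further measurements of the real combination $a^{\mathsf T}X$ reveal nothing new.

**Lemma 7.** Let $a\in\mathcal A$ and $J\succeq\epsilon I$. If $u_a$ is decodable from $Y_J$, then
$$\Phi(J+t\,aa^{\mathsf T})=\Phi(J)\quad\text{for all }t\ge0.\qquad\square$$

*Proof.* Put $\tau=\sum_{\ell\ge1}a_\ell x_\ell$, $u=\tilde w_0+u_a\bmod p$, and $s=\sigma_0^{-2}-2/P_0>0$. Consider the two antennas
$$y'=\frac{x_0+2\tau}{\sqrt{P_0}}+z',\qquad y''=\sqrt s\,(x_0+\tau)+z''.$$

Effective noise variances are computed as if the inputs were Gaussian. For such inputs,
$$x_0+\tau-\tfrac12\sqrt{P_0}\,y'=\tfrac12\big(x_0-\sqrt{P_0}\,z'\big)$$
has variance $P_0/2$ and is uncorrelated with $y'$. So the coefficient vector $(1,a)$ has effective noise variance $P_0/2$ given $y'$, and $(2/P_0+s)^{-1}=\sigma_0^2$ given both antennas. Lemma 6 and Fano's inequality yield
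$$\mathsf H(u|y',y'')=o(n),$$
while Lemma 5 yields
$$\mathsf I(w_0,w;y''|y')\le\tfrac n2\log(1+sP_0/2)=n\big(R_0-\tfrac12\big).$$

Given $w$, the combination $u$ determines $w_0$, and $y'$ observes $x_0$ at unit signal-to-noise ratio. Therefore
$$\mathsf H(u|y')\ge\mathsf H(w_0|y',w)\ge n\big(R_0-\tfrac12\big)-o(n).$$

The last three displays show that $u$ accounts for all the information in $y''$:
$$\mathsf I(w_0,w;y''|y',u)=o(n).$$
Condition further on $w_0$ using the chain rule, and subtract $x_0$. Since $w_0$ is independent of $w$,
$$\mathsf I\big(w;\ \sqrt s\,\tau+z''\ \big|\ u_a,\ 2\tau/\sqrt{P_0}+z'\big)=o(n). \tag{8}$$

The left side is a conditional differential entropy minus that of $z''$. It cannot increase when we also condition on channel outputs with independent noises. Because $J\succeq\epsilon I\succeq4aa^{\mathsf T}/P_0$, we may therefore replace the last conditioning variable in (8) by $Y_J$.

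Removing $u_a$ from the conditioning then costs at most $\mathsf H(u_a|Y_J)=o(n)$. Hence $\Phi(J+s\,aa^{\mathsf T})=\Phi(J)$. The hypotheses hold again at $J+s\,aa^{\mathsf T}$, so iteration and monotonicity give the claim for all $t$. ∎

If $a^{\mathsf T}X$ is itself decodable, the conclusion follows directly from Fano's inequality. The additional user is needed nowhere else, which justifies Remark 2.

### B. A Lower Bound on the Equivocation

**Lemma 8.** For all $J\succeq\epsilon I$, we have $\Phi(J)\ge F(J)$. □

*Proof.* Fix $V\in\mathcal V$. Let $a_1,\dots,a_m$ be the chosen echelon basis of $V^\perp\cap\mathbb Z^L$, with last nonzero positions $\ell_1<\dots<\ell_m$, and let $\tilde A$ have these rows. Since
$$d_\ell(V)=L-\ell+1-\#\{i:\ell_i\ge\ell\},$$
formula (2) gives
$$\rho(V)=\sum_\ell\rho_\ell-\sum_i\rho_{\ell_i}. \tag{9}$$

Fix $t>0$ and define
$$J_0=\epsilon I,\qquad J_i=J_{i-1}+t\,a_ia_i^{\mathsf T},\qquad v_i=a_i^{\mathsf T}M_{J_{i-1}}^{-1}a_i .$$
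The earlier rows vanish at position $\ell_i$, so that coordinate is decoupled in $M_{J_{i-1}}$. By (7), $v_i\ge\sigma_{\ell_i}^2$.

Add $(\sigma_{\ell_i}^{-2}-v_i^{-1})a_ia_i^{\mathsf T}$ to $J_{i-1}$. This reduces the effective noise variance of $a_i$ to $\sigma_{\ell_i}^2$, the smallest tolerance among its participants, so $u_{a_i}$ becomes decodable. By Lemma 5, reaching this channel lowers $\Phi$ by at most $\frac12\log(v_i/\sigma_{\ell_i}^2)$. By Lemma 7, going further in the same direction does not lower it at all. Thus
$$\Phi(J_i)\ge\Phi(J_{i-1})-\tfrac12\log v_i-\rho_{\ell_i}.$$

Lemma 5 also gives
$$\Phi(J_0)\ge\sum_\ell\rho_\ell-\tfrac12\log\det M_{J_0},$$
$$\Phi(J)\ge\Phi(J+t\tilde A^{\mathsf T}\tilde A)\ge\Phi(J_m)-\tfrac12\log\frac{\det(M_J+t\tilde A^{\mathsf T}\tilde A)}{\det M_{J_m}}.$$
Combine these bounds with (9) and with $\det M_{J_m}=\det M_{J_0}\prod_i(1+tv_i)$. The result is
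$$\Phi(J)\ge\rho(V)-\tfrac12\log\big[t^{-m}\det(M_J+t\tilde A^{\mathsf T}\tilde A)\big].$$
As $t\to\infty$, the bracket tends to $\det M_J\det(\tilde AM_J^{-1}\tilde A^{\mathsf T})$, which equals $\Delta_J(V)^2$ by Lemma 1. Hence $\Phi(J)\ge f_J(V)$. ∎

### C. Completing the Proof

Put $J=H^{\mathsf T}H+\epsilon I$ and $W=\ker A$. The demand $A$ is decodable from $Y_J$. Lemma 8, together with Lemma 7 applied to each row in turn, gives
$$F(J)\le\Phi(J)=\Phi(J+tA^{\mathsf T}A)\quad\text{for all }t\ge0. \tag{10}$$
In each case of the theorem we will show that
$$\lim_{t\to\infty}\Phi(J+tA^{\mathsf T}A)\le\max_{V\in\mathcal V,\ V\subseteq W}f_J(V). \tag{11}$$

Together, (10) and (11) say that $f_J$ has a maximizer inside $W$. This statement no longer refers to the codes. Since $\mathcal V$ is finite, we can let $\epsilon\to0$ and conclude that $R\in\mathcal R^*(H,A)$.

**Case (a).** For large $t$, every unit vector satisfies (1) on the channel $J+tA^{\mathsf T}A$. All messages are then decodable, so the left side of (11) is zero.

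**Case (b).** Let $b$ be a primitive integer vector spanning $W$. Choose $j$ in its support with $\rho_j=\rho(W)$, and choose $g\in\mathbb Z^L$ with $g^{\mathsf T}b=1$. For $\theta>2^{2\max(f_J(W),0)}$, set
$$M'=M_J+(\theta-1)\frac{M_Jbb^{\mathsf T}M_J}{b^{\mathsf T}M_Jb}.$$
Then $b^{\mathsf T}M'b>\sigma_j^{-2}$, and
$$(M'+tA^{\mathsf T}A)^{-1}\to\frac{bb^{\mathsf T}}{b^{\mathsf T}M'b}\quad\text{as }t\to\infty .$$

Consider the channel with $M=M'+tA^{\mathsf T}A$ for large $t$. The vectors of a basis of $W^\perp\cap\mathbb Z^L$ have arbitrarily small effective noise variances, and $g$ has effective noise variance below $\sigma_j^2$. These $L$ vectors form a unimodular matrix.

If the tolerances are equal, Lemma 6 decodes all $L$ combinations, and hence all messages. Otherwise, note that $g-e_j/b_j\in W^\perp$. Taking $a_L=g$ and $a'_L=e_j/b_j$ in Definition 4 shows that $\mathcal R_{\rm succ}$ guarantees all messages.

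Either way, $\Phi$ vanishes on this channel. Lemma 5 then gives $\Phi(J+tA^{\mathsf T}A)\le\frac12\log\theta$. Letting $\theta$ decrease to its lower limit proves (11).

**Case (c).** The hypothesis says that $\Phi$ vanishes wherever $F$ does. Lemmas 3 and 5 therefore give $\Phi\le F$ on every channel. Now $f_{J+tA^{\mathsf T}A}(V)$ equals $f_J(V)$ if $V\subseteq W$, and tends to $-\infty$ otherwise. Maximizing over the finite family $\mathcal V$ proves (11). ∎

## VII. Conclusions

One optimization over rational subspaces describes an achievable computation rate region, the equivocation of the codes that achieve it, and a converse for arbitrary codebooks. The region is maximal among consistent schemes. For two users, it is the largest region of any consistent scheme that retains the guarantees of [1].

Two questions are not settled here. The first is whether consistency can be dropped when only finite-field combinations are demanded. The second is what a scheme can gain on demands of rank below $L-1$ if it keeps the guarantees of [1] but gives up part of the optimal multiple-access region.

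## Appendix A: Proof of Lemma 4

**Consistency.** Add a user with zero gain. For every $V$, the new function takes the value $R_0+f_J(V)$ on $\mathbb Re_0\oplus V$. By Lemma 2, the new smallest maximizer lies in $\mathbb Re_0\oplus V^*$, which is annihilated by $[0\;\,A]$.

**Containment.** Take $a_m$, $a'_m$, and $s_m$ from Definition 4, and let $W_m=\{a_1,\dots,a_m\}^\perp$, with $W_0=\mathbb R^L$. We show that
$$f(V)\le f(V\cap W_m)\quad\text{for all }V\subseteq W_{m-1}.$$
Applying this repeatedly to a maximizer produces a maximizer inside $W_L\subseteq\ker A$.

Suppose $V'=V\cap W_m\ne V$. Extend a basis of $V'\cap\mathbb Z^L$ by a vector $v$ to a basis of $V\cap\mathbb Z^L$. Let $x$ be the component of $v$ that is $M_J$-orthogonal to $V'$. Since $x\in W_{m-1}$, the Cauchy–Schwarz inequality gives
$$1\le|a_m^{\mathsf T}v|=|a_m^{\mathsf T}x|\le s_m\,(x^{\mathsf T}M_Jx)^{1/2}=s_m\frac{\Delta(V)}{\Delta(V')}.$$

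On $W_{m-1}$ the functionals $a'_m$ and $a_m$ agree. Let $j$ be the last nonzero position of $a'_m$. Then $d_\ell(V)=d_\ell(V')$ for $\ell>j$, and the two differ by at most one for $\ell\le j$. By (2),
$$\rho(V)-\rho(V')\le\rho_j\le-\log s_m .$$
The last two displays give $f(V)\le f(V')$. ∎

## Appendix B: Proofs of Corollaries 2 and 3

**Corollary 2.** The codes of Theorem 1 recover $AX$, so Section VI applies to them without an additional user. Let $\Phi$ be any subsequential limit of their normalized equivocation. Lemma 8 holds for every small $\epsilon$, so $\Phi\ge F$ everywhere by continuity. The proof of case (c) gives $\Phi\le F$. ∎

**Corollary 3.** At common rate $R$,
$$f(V)=R\dim V-\tfrac12\log\det\big(B^{\mathsf T}(I+PH^{\mathsf T}H)B\big).$$
The maximum over $V$ is convex and piecewise linear in $R$, and it vanishes at $R=0$. Its left derivative is $\dim V^*$.

A demand of rank $m$ is available exactly when $\dim V^*\le L-m$. Hence $\dim V^*=\#\{m:r_m<R\}$, and integration gives
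$$\max_Vf(V)=\sum_m(R-r_m)^+ .$$
For large $R$ the maximizer is $\mathbb R^L$, so the left side equals $LR-\frac12\log\det(I+PH^{\mathsf T}H)$. Comparing the two expressions proves the claim. ∎
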